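# Superlinear distributed optimization with one broadcast per round: matching bounds on the order of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents on a connected graph of diameter $\Delta$ that minimize an average of strongly convex functions on $\mathbb R^d$, with Lipschitz gradients and Hessians, plus a convex regularizer. In each round an active agent broadcasts $d$ numbers, each with as many binary digits as the accuracy required in that round. Under full participation, we prove that the best order of convergence is $1+\Theta\big(1/(\Delta+\sqrt{d\Delta})\big)$ on every graph. If each agent is active with probability $p$ and degrees are bounded, it is $1+\Theta\big(p/(\Delta+\sqrt{d\Delta})\big)$. These orders are attained by a Newton method that transmits its Hessian at reduced precision. The converse holds for all randomized protocols, with arbitrary encodings and unlimited local work. It rests on an entropy inequality showing that a new message adds only $O(S/d^2+\log d)$ digits of accuracy to the solution of a random linear system shared by two parties, where $S$ is the total number of bits its sender has used. In the same two participation regimes, we also determine the round complexity for fixed message lengths at high accuracy.

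## I. INTRODUCTION

Multi-agent learning systems usually have more computing power than bandwidth, and their members are not always available. A basic question is how fast such a system can converge when each agent transmits one vector per round. We consider the problem

$$\min_{x\in\mathbb R^d}\ f(x)+r(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where agent $i$ holds the smooth, strongly convex function $f_i$ and one agent $q$ holds the convex regularizer $r$.

Primal-dual methods solve such problems at a linear rate [2], [3]. Yu and Freris [1] give one with a single broadcast per round, random participation, and variable numbers of local Newton steps. They remark that superlinear convergence calls for heavy communication and synchrony [1, Remark 2]. Superlinear methods with $O(d)$ numbers per message are known for master–worker systems [4], [5] and for graphs with finite-time consensus phases [6]. Quantized preconditioners are studied in [7]. These works do not determine the best achievable speed.

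The lower bounds we know of do not determine it either. Accuracy $\epsilon$ requires $\Omega(d\log(1/\epsilon))$ bits [8], [9], and quantized gradient descent nearly attains this with many rounds. The multi-round bounds of [10], [11] restrict the form of the iterates. Bounds of order $d^2$ are known for a single round [10], and for exact or ill-conditioned linear algebra [12], [13]. Bandwidth limits in stochastic nonconvex optimization are treated in [14].

We keep three features of the setting in [1]:

1. *one broadcast per round*, heard by all neighbors;
2. *random participation*; and
3. *variable local work*, which our lower bounds leave unlimited.

**Contributions:**

1. We determine the optimal order of convergence $\omega^\star$, up to a constant factor in $\log\omega^\star$ (*Theorem* 2). This holds on every connected graph under full participation, and on bounded-degree graphs under equal participation probabilities. Superlinear convergence is attained for all graphs and all positive probabilities.
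2. We prove a trade-off between rounds and bits for unrestricted protocols (*Theorem* 1). For two agents with quadratic costs of condition number at most 2, it shows that $T$ rounds require $\Omega(d^2\log(1/\epsilon)/T)$ bits once $\log(1/\epsilon)$ exceeds a constant multiple of $T\log(2d)$. This is the main technical result.
3. For broadcasts of $B$ bits and high accuracy, we obtain the round complexity up to constants, in the same two regimes (*Corollary* 1).

The algorithm combines classical ideas: reuse of a Hessian [15], mixed-precision refinement [17], [18], and transmission of increments [8]. A related square-root balance appears in the lazy Hessian method of [16]. The reduction to two distant agents follows [11]. One of our three lower bounds is that of [8]. Another embeds pointer chasing [19], [20] in a convex function, and parallels the $\log\log(1/\epsilon)$ oracle bound of [21]. The remaining one comes from *Lemma* 4, which to our knowledge is new. Its first step is an entropic relative of inequalities for random simplices [22].

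## II. PRELIMINARIES

Logarithms and entropies are in base 2. We write $H$ for entropy, $h$ for differential entropy and $I$ for mutual information [23]. The letters $c,C$ denote positive absolute constants that may change between lines.

### A. Problem Formulation

The graph has $n\ge2$ agents, diameter $\Delta$ and maximum degree $\delta$. In round $t=1,2,\dots$, each active agent either stays silent or broadcasts one string of at most $B_t\ge1$ bits. All its neighbors store the string by the end of the round. The lengths $B_t$ are fixed in advance.

A *protocol* specifies the broadcasts and the estimates $x_i^t$. These may be arbitrary measurable functions of the agent's own data, the strings it has received, and shared random coins. The graph, the round number and the constants of Section IV are known to all. With $x^\star$ the solution of (1), we put

$$\mathrm{err}_t:=\max_i\|x_i^t-x^\star\|.$$

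### B. Order of Convergence

One real number can encode an entire Hessian, while numbers of fixed length permit at most linear convergence [8]. We therefore let the word length follow the accuracy, as in multiple-precision Newton methods [18].

Let $(w_t)$ be a nondecreasing sequence of positive integers. A protocol runs at *working precision* $(w_t)$ if $B_t=d\,w_t$ and there is a $t_0$ such that

$$\Pr\big[\mathrm{err}_t\le2^{-w_t}\big]\ge\tfrac23\quad\text{for all }t\ge t_0\text{ and all instances.}$$

Its *order* is $\omega:=\limsup_t w_t^{1/t}$. The optimal order $\omega^\star$ is the supremum over all such protocols.

## III. ALGORITHM

Fix a breadth-first tree rooted at $q$. Communication consists of *sweeps*. A downward sweep copies a string from $q$ to all agents. An upward sweep delivers to $q$ the entrywise sum of the agents' integer arrays.

Integers are written in two's complement with a prescribed length, least significant bit first. They are concatenated and cut into packets. The $l$-th packet of a sum then depends only on the first $l$ packets of the summands, so sweeps can be pipelined. An active agent broadcasts its next packet if it can compute it, and is silent otherwise. No two agents need to be active in the same round.

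Let $[z]_b$ denote entrywise rounding to the nearest multiple of $2^{-b}$. With the constants of *Assumption* 2 below, set

$$\sigma:=\lceil\log(16\,n\,d\,\kappa LR)\rceil.$$

Algorithm 1 describes one *cycle*, which doubles the number $a$ of correct digits.

---

**Algorithm 1** One cycle

**Input:** a point $x_0$ known to all agents, integers $a$ and $K\ge2$

1. $\lambda\leftarrow\lceil a/K\rceil$, and $g_i\leftarrow0$ at every agent

   ***Curvature:***
2. by an upward sweep, $q$ obtains $G=\frac1n\sum_i[\nabla^2f_i(x_0)]_{\lambda+\sigma}$
3. **for** $s=0,\dots,K-1$, with $b=a+(s+1)\lambda+\sigma$, **do**

   ***Gradient:***
4. agent $i$ sets $e_i\leftarrow[\nabla f_i(x_s)-g_i]_b$ and $g_i\leftarrow g_i+e_i$
5. by an upward sweep of the $e_i$, $q$ updates $g=\frac1n\sum_ig_i$

   ***Step at agent $q$:***
6. $y\leftarrow\arg\min_z\ \langle g,z\rangle+\frac12(z-x_s)^\top G(z-x_s)+r(z)$

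   ***Communication:***
7. by a downward sweep, all agents set $x_{s+1}\leftarrow x_s+[y-x_s]_b$
8. **end for**

---

The protocol begins with a *warm-up*. This is the same loop with $x_0=0$, $G=MI$ and the fixed precision $b=a_0+\sigma$, run for $\lceil\kappa(a_0+\sigma)\rceil$ steps. Cycles with $a=a_0,2a_0,4a_0,\dots$ follow. An agent's estimate is the last iterate it has received.

The parameter $K$ balances two costs. The Hessian has only about $a/K$ digits per entry, so it occupies $O(d/K+1)$ broadcasts of $da$ bits. In exchange, doubling the accuracy takes $K$ trips across the network.

## IV. CONVERGENCE ANALYSIS

All proofs are in the Appendix. We make the following assumptions.

**Assumption 1.** The graph is connected.

**Assumption 2.** Each $f_i$ is twice differentiable, satisfies $\mu I\preceq\nabla^2f_i\preceq MI$, and has an $L$-Lipschitz Hessian. The function $r$ is proper, closed and convex. Moreover, $\|\nabla f_i(0)\|\le R$ and $\|x^\star\|\le R$. We write $\kappa=M/\mu$. We take $\mu\le\frac12$, $M\ge2$ and $L,R\ge1$, so that the class contains our hard instances.

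**Assumption 3.** Agent $i$ is active in each round with probability $p_i>0$, independently across agents and rounds.

Define

$$p:=\min_ip_i,\qquad \nu:=\min\{1,\ 7\delta\max_ip_i\},\qquad \bar\Delta:=\begin{cases}\Delta,&p=1,\\ \Delta+\log n,&p<1.\end{cases}$$

The first two lemmas give the progress of a cycle and its duration.

**Lemma 1.** Let $a\ge\sigma\max\{K,4\}$ and $\|x_0-x^\star\|\le2^{-a}$. Then Algorithm 1 ends with $\|x_K-x^\star\|\le2^{-2a}$. It uses $2K+1$ sweeps, whose strings have total length at most $C(d^2a/K+da)$. For $a_0\ge4\sigma$, the warm-up reaches error $2^{-a_0}$ with $O(\kappa a_0)$ sweeps of $O(da_0)$ bits each.

**Lemma 2.** Suppose that $J$ consecutive sweeps, with strings of total length $b$ and packets of $B$ bits, start at a stopping time. Their duration $Y$ satisfies

$$\mathbb E\big[e^{pY/2}\mid\text{past}\big]\le e^{C(J\bar\Delta+b/B)}.$$

For the converse, choose agents $i_0,i_1$ at distance $\Delta$ and give them independent random inputs $Z_0,Z_1$. All other data are public. Subscripts of $i$ and $Z$ are read modulo 2.

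**Lemma 3.** Fix $T$, the activations and the coins. There is a deterministic two-party protocol with messages $M_k,\dots,M_1$, sent in this order, such that:

- $M_j$ is a function of $Z_j$ and $M_{j+1}$, with $M_{k+1}$ empty;
- $x_{i_0}^T$ is a function of $Z_0$ and $M_1$;
- the transcripts $\Pi_j:=(M_k,\dots,M_j)$ satisfy $I(Z_j;\Pi_j)\le s_j$ and $H(\Pi_1)\le\bar s$.

The numbers $k,s_j,\bar s$ depend only on the activations, and

$$\mathbb Ek\le\frac{\nu T}\Delta,\qquad \mathbb E\bar s\le4\nu\sum_{t\le T}B_t,\qquad \mathbb E\sum_{j=1}^ks_j\le\frac{4\nu}{\Delta}\sum_{t\le T}B_t\big(1+\nu(T-t)\big).\tag{2}$$

The main hard instance is a linear system whose rows are split between the parties. For $d\ge2$, let $m=\lfloor d/2\rfloor$ and $\theta=1/(4nd)$. Let $Z_0=[P\ \ \alpha]$ and $Z_1=[Q\ \ \beta]$ be $m\times(m+1)$ matrices with independent entries uniform on $[-\theta,\theta]$. Define $u,v\in\mathbb R^m$ by

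$$u=Pv+\alpha,\qquad v=Qu+\beta.\tag{3}$$

The next lemma compares the two parties' uncertainties. If party 1 knows $u$ much better than party 0 knows $v$, then party 0 must have disclosed many digits of its whole matrix.

**Lemma 4.** Let $\Pi$ be the transcript of a deterministic two-party protocol of bounded length, with $I(Z_0;\Pi)\le s$. Then

$$h(u\mid Z_1,\Pi)\ \ge\ h(v\mid Z_0,\Pi)-\frac{s}{m+1}-m\log(16nd^3).\tag{4}$$

The same holds with $(u,Z_0)$ and $(v,Z_1)$ interchanged.

We can now state the converse for an arbitrary bandwidth schedule.

**Theorem 1.** Let Assumptions 1–3 hold and $a\ge1$. Suppose that a protocol has $\Pr[\mathrm{err}_T\le2^{-a}]\ge\frac23$ on every instance. Put $S=\nu\sum_{t\le T}B_t$. Then

$$a\le C\Big[\frac Sd+\log(nd)\Big],\tag{5}$$

$$a\le C\Big[\frac{\nu}{d^2\Delta}\sum_{t\le T}B_t\big(1+\nu(T-t)\big)+\Big(1+\frac{\nu T}{\Delta}\Big)\log(nd)\Big]\quad(d\ge2),\tag{6}$$

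$$a\le C\,2^{10\nu T/\Delta}\log\big(n(2+S)\big).\tag{7}$$

All three hold already for $r=0$. Bounds (5) and (6) hold already for quadratics with Hessians between $\frac34I$ and $\frac54I$.

Our main theorem follows by combining these bounds with Algorithm 1.

**Theorem 2.** Under Assumptions 1–3,

$$\frac{c\,p}{\bar\Delta+\sqrt{d\bar\Delta}}\ \le\ \log\omega^\star\ \le\ \frac{C\,\nu}{\Delta+\sqrt{d\Delta}}.\tag{8}$$

The protocol of Section III has an order $\omega$ that meets the left-hand bound, and $\liminf_t(\log(1/\mathrm{err}_t))^{1/t}\ge\omega$ almost surely. In particular,

$$\omega^\star=1+\Theta\Big(\frac{p}{\Delta+\sqrt{d\Delta}}\Big)$$

in each of the following cases:

- (a) all $p_i=1$, on every connected graph, with absolute constants;
- (b) all $p_i=p$, with constants depending only on $\delta$.

**Remark 1.** For two agents with full participation, (6) reads $a=O(TS/d^2+T\log(2d))$. Up to the logarithm, linear convergence is therefore the best possible until about $d^2$ bits have been sent, whatever the local work. In this range the remark of [1] is correct. Beyond it, single broadcasts and random participation are compatible with superlinear convergence.

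**Remark 2.** Reduced precision matters. Take full participation and $d\ge2\Delta$. Sending one Hessian entry per word and reusing the Hessian as in [15] gives $\log\omega$ of order $\log(d/\Delta)/d$, against $1/\sqrt{d\Delta}$ here. When $\Delta\ge d$, one vector per round already matches the Newton barrier (7) up to a constant in $\log\omega$.

The same results settle the case of a fixed message length.

**Corollary 1.** Fix $\mu,M,L,R$ and consider case (a) or (b). Let $a=\log(1/\epsilon)\ge\max\{(nd)^3,C\}$, and let $B_t=B$ with $1\le B\le2^{\sqrt a}$. The least $T$ for which some protocol has $\Pr[\mathrm{err}_T\le\epsilon]\ge\frac23$ on every instance is

$$\Theta\Big(\frac1p\Big[\Delta\log a+d\sqrt{\frac{\Delta a}{B}}+\frac{da}{B}\Big]\Big).\tag{9}$$

The constants depend only on $\mu,M,L,R$ and, in case (b), on $\delta$.

For a vector of $a$-bit numbers we have $B=da$, and (9) becomes $\Theta\big((\Delta\log\log(1/\epsilon)+\sqrt{d\Delta})/p\big)$.

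## V. CONCLUSION

With one working-precision vector per round, the number of correct digits can double every $\Theta\big((\Delta+\sqrt{d\Delta})/p\big)$ rounds in the long run, and no faster. We proved this under full participation on every connected graph, and under equal participation probabilities on bounded-degree graphs (*Theorem* 2). Additional local computation cannot improve it (*Theorem* 1).

For unequal probabilities, or partial participation with unbounded degrees, the two sides of (8) need not match. The method also uses a spanning tree, known constants and exact local derivatives. We have not studied it experimentally.

## APPENDIX

***Proof of Lemma 1:*** The hypotheses give $\sigma\le\lambda\le2a/K$ and $\lambda+\sigma\le a$. Also $G\succeq(\mu-d2^{-\sigma})I\succeq\frac\mu2I$. We show by induction that $\|x_s-x^\star\|\le2^{-a-s\lambda}$.

Optimality gives $-g-G(y-x_s)\in\partial r(y)$ and $-\nabla f(x^\star)\in\partial r(x^\star)$. By monotonicity of $\partial r$,

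$$\|y-x^\star\|\le\tfrac2\mu\,\big\|G(x_s-x^\star)-g+\nabla f(x^\star)\big\|.$$

Write $\nabla f(x_s)-\nabla f(x^\star)=\bar G(x_s-x^\star)$, where $\bar G$ is the average Hessian on the segment. The segment lies within $2\cdot2^{-a}$ of $x_0$, so

$$\|G-\bar G\|\le d2^{-\lambda-\sigma}+2L2^{-a}\le(d+2L)2^{-\lambda-\sigma}.$$

The rounding errors in $g$ and in the step each have norm at most $d2^{-b}$. Hence

$$\|x_{s+1}-x^\star\|\le\big(4(d+L)/\mu+d\big)2^{-b}\le2^{\sigma-b}.$$

This closes the induction, and $K\lambda\ge a$ gives the accuracy claim.

We next count bits, measuring each entry in units of its rounding step. A Hessian entry needs $O(\lambda)$ bits, and an entry of the first gradient needs $O(a)$ bits. For $s\ge1$, the entries of $\nabla f_i(x_s)-g_i$ are at most $(2M+1)2^{-a-(s-1)\lambda}$ in magnitude, so they need $O(\lambda)$ bits. The same count holds for $y-x_s$, whose norm is at most $2\cdot2^{-a-s\lambda}$. Summing over a subtree adds $O(\log n)=O(\lambda)$ bits. The total is $O(d^2\lambda+da+dK\lambda)$, as claimed.

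A warm-up step is an inexact proximal gradient step, so

$$\|x_{s+1}-x^\star\|\le(1-1/\kappa)\|x_s-x^\star\|+2d\,2^{-a_0-\sigma}.$$

The final error is at most $(R+2\kappa d)2^{-a_0-\sigma}\le2^{-a_0}$. All iterates stay within $R+1$ of $x^\star$, so each entry needs $O(a_0)$ bits. ∎

***Proof of Lemma 2:*** Making each sweep wait until its predecessor has ended everywhere can only delay packets. It therefore suffices to treat one sweep of $N$ packets. If $p=1$, it takes at most $N+\Delta$ rounds.

Suppose $p<1$. A packet becomes ready once the agent has sent its previous packet and has received the corresponding packets from its children, or from its parent. It then waits a geometric time $W$. An agent has at most one ready packet at a time, so these waits may be generated independently. Each is stochastically dominated by one plus an exponential variable of mean $1/p$. Thus $\mathbb Ee^{pW/2}\le2\sqrt e<4$.

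The duration is the largest sum of waits along a maximal path in the precedence order. There are at most $n2^{N+\Delta}$ such paths, each with at most $N+\Delta$ terms. Hence $\mathbb Ee^{pY/2}\le n8^{N+\Delta}$. Multiply these conditional bounds over the $J$ sweeps, which have at most $J+b/B$ packets in total. ∎

***Proof of Lemma 3:*** Regard the silence of an active agent as a broadcast. A broadcast in round $t$ then takes at most $2^{2B_t}$ values.

A *chain* is a sequence of broadcasts in strictly increasing rounds, with consecutive senders adjacent. Put $t_0=T+1$. Let $t_{j+1}$ be the last round in which $i_{j+1}$ starts a chain whose final broadcast is heard by $i_j$ before round $t_j$. Let $k$ be the last index for which $t_k$ exists. Define $M_j$ to be the list of all broadcasts of $i_j$ in rounds up to $t_j$.

Consider the broadcasts that start a chain heard by $i_j$ before round $t_j$. Those made by $i_{j+1}$ are contained in $M_{j+1}$. The others can be computed in chronological order from $M_{j+1}$, $Z_j$ and the public data. This proves the first two claims.

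Let $s_j$ be the sum of $2B_t$ over the rounds $t\le t_j$ in which $i_j$ is active. Given $Z_{j+1}$, the message $M_j$ determines $\Pi_j$. Therefore

$$I(Z_j;\Pi_j)\le I(Z_j;\Pi_j\mid Z_{j+1})\le s_j.$$

Let $\bar s$ be the corresponding sum over both agents and all $t\le T$. Then $H(\Pi_1)\le\bar s$, and the bound on $\mathbb E\bar s$ follows from $p_i\le\nu$.

Let $\ell_t$ be the length of the longest chain in rounds $t+1,\dots,T$ whose final broadcast is heard by $i_0$. Clearly $\ell_t\le T-t$. Put $\xi=\delta(T-t)\max_ip_i$. Counting walks and choices of rounds gives $\Pr[\ell_t\ge l]\le\xi^l/l!$.

If $\xi\le1$, these bounds sum to at most $2\xi$. If $\xi>1$, each term with $l\ge2e\xi$ is at most $2^{-l}$, so $\mathbb E\ell_t\le2e\xi+1\le7\xi$. In all cases $\mathbb E\ell_t\le\nu(T-t)$.

The chains that define $t_j,\dots,t_1$ concatenate, and each has length at least $\Delta$. Thus

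$$k\le\ell_0/\Delta,\qquad \#\{j\ge1:t_j\ge t\}\le(1+\ell_t)/\Delta.$$

Since $\ell_t$ is independent of the activations in round $t$, the remaining bounds in (2) follow by summing over $t$. ∎

***Proof of Lemma 4:*** We have $\|P\|,\|Q\|\le\frac18$ and $\|u\|,\|v\|\le\frac12$. In particular, $|\det(I-PQ)|=|\det(I-QP)|\le2^m$.

Each value of $\Pi$ corresponds to a product set of inputs, so $Z_0$ and $Z_1$ are independent given $\Pi$. Keep $Z_0$, and draw $m+2$ copies $Z_1^{(l)}=[Q_l\ \ \beta_l]$, $l=0,\dots,m+1$, independently from the law of $Z_1$ given $\Pi$. Let $(u_l,v_l)$ solve (3) for the inputs $(Z_0,Z_1^{(l)})$. Given $(Z_0,\Pi)$, the $v_l$ are independent and identically distributed.

Let $D_l$ be the absolute determinant of the square matrix with columns $(v_{l'},1)$, $l'\ne l$. The $D_l$ are identically distributed, and $D_l\le1$ by Hadamard's inequality applied to differences. Put

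$$\ell:=-\mathbb E\log D_0\ge0.$$

This number is finite. Indeed, $v=(I-QP)^{-1}(Q\alpha+\beta)$ has density at most $\theta^{-m}$ given $Z_0$. Its density is therefore at most $\theta^{-m}/\Pr[\Pi=\pi]$ given $Z_0$ and $\Pi=\pi$. Now $D_0$ is a product of distances from a point with bounded density and bounded support to the affine hull of earlier points. The logarithm of each such distance is integrable. The same density bounds show that the entropies in (4) are finite.

*Step 1: a small simplex forces small entropy.* Write

$$v_0=v_{m+1}+\sum_{l=1}^mc_l(v_l-v_{m+1}).$$

Cramer's rule gives $|c_l|=D_l/D_0$. Consequently,

$$\mathbb E\log|c_l|=0,\qquad\mathbb E\big|\log|c_l|\big|\le2\ell.$$

For $\Lambda=2m(m+1)$, consider the probability density

$$\varphi(t)=\frac{\min\{|t|,|t|^{-1}\}^{1/\Lambda}}{4\Lambda|t|},\qquad t\in\mathbb R.$$

It satisfies $-\mathbb E\log\varphi(c_l)\le\log(4\Lambda)+2\ell/\Lambda$.

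Condition on $Z_0,\Pi,v_1,\dots,v_{m+1}$. The map $(c_1,\dots,c_m)\mapsto v_0$ is affine with absolute determinant $D_0$. Since entropy is at most cross-entropy,

$$h(v\mid Z_0,\Pi)\le-\ell-\sum_{l=1}^m\mathbb E\log\varphi(c_l)\le m\log(4\Lambda)-\frac m{m+1}\,\ell.\tag{10}$$

*Step 2: $m+1$ solutions determine $Z_0$.* Fix $Z_1^{(1)},\dots,Z_1^{(m+1)}$ and consider the map

$$Z_0\mapsto U:=[u_1\ \cdots\ u_{m+1}].$$

Let $V$ have columns $(v_l,1)$, $l=1,\dots,m+1$, so that $U=Z_0V$ and $|\det V|=D_0$. The matrix $U$ determines $V$ through $v_l=Q_lu_l+\beta_l$. Hence the map is injective where $D_0\neq0$, which holds almost surely.

Differentiating (3) gives

$$du_l=(I-PQ_l)^{-1}\,dZ_0\binom{v_l}{1}.$$

The absolute Jacobian determinant is thus

$$D_0^m\prod_{l=1}^{m+1}|\det(I-PQ_l)|^{-1}\ \ge\ D_0^m\,2^{-m(m+1)}.$$

We also have $h(Z_0\mid\Pi)\ge m(m+1)\log(2\theta)-s$. Subadditivity and the change-of-variables formula give

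$$(m+1)\,h(u\mid Z_1,\Pi)\ge h\big(U\mid Z_1^{(1)},\dots,Z_1^{(m+1)},\Pi\big)\ge m(m+1)\log\theta-s-m\ell.$$

Divide by $m+1$ and eliminate $\ell$ using (10). Since $4\Lambda/\theta\le16nd^3$, this gives (4). The system (3) is symmetric in the two parties. ∎

***Proof of Theorem 1:*** We take $r=0$ and draw the instance at random, independently of the activations and coins. Unless specified otherwise, $f_i(x)=\frac12\|x\|^2$.

We use the following form of Fano's inequality. Suppose that $y\in[-\frac12,\frac12]^{m'}$, and that a function of $W$ is within $2^{-a}$ of $y$ with probability $\pi$. Conditioning on this event gives

$$h(y\mid W)\le1-\pi m'(a-1).\tag{11}$$

*Proof of (5).* Subtract $\langle\beta,x\rangle$ from $f_{i_1}$, with $\beta$ uniform on $[-d^{-1/2},d^{-1/2}]^d$. Then $x^\star=\beta/n$. For fixed activations and coins, $h(x^\star\mid\Pi_1)\ge-d\log(n\sqrt d)-\bar s$. Apply (11), average, and use (2).

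*Proof of (6).* Write $x=(x',x'')$ with $x',x''\in\mathbb R^m$, with one unused coordinate if $d$ is odd. Add the terms

$$\tfrac n2\big(\|x'-Px''-\alpha\|^2-\|x'\|^2\big),\qquad\tfrac n2\big(\|x''-Qx'-\beta\|^2-\|x''\|^2\big)$$

to $f_{i_0}$ and $f_{i_1}$, respectively. Since $\|P\|,\|Q\|\le1/(8n)$, each term changes the Hessian by at most $\frac14$ in norm. The gradients at zero have norm at most 1.

Apart from the unused coordinate, $f$ is half the squared residual of (3). Hence $x^\star=(u,v)$ and *Assumption* 2 holds.

Fix the activations and coins. Let $y_j=u$ for even $j$ and $y_j=v$ for odd $j$. Put

$$\eta_j:=h(y_j\mid Z_{j-1},\Pi_j),\qquad 1\le j\le k+1,$$

where $\Pi_{k+1}$ is empty. The density bound in the proof of *Lemma* 4 gives $\eta_{k+1}\ge m\log\theta$.

The message $M_j$ is a function of $(Z_j,\Pi_{j+1})$, so $h(y_{j+1}\mid Z_j,\Pi_j)=\eta_{j+1}$. *Lemma* 4 now yields

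$$\eta_j\ge\eta_{j+1}-\frac{s_j}{m+1}-m\log(16nd^3).$$

Sum over $j$ and apply (11) to $\eta_1$. The conditional success probability $\pi$ satisfies

$$\pi(a-1)\le\frac{\sum_js_j}{m(m+1)}+(k+2)\log(16nd^3).$$

Average over the activations and coins. Since $\mathbb E\pi\ge\frac23$ and $m(m+1)\ge d^2/5$, (2) gives (6).

*Proof of (7).* Set

$$k_0=\lceil10\nu T/\Delta\rceil,\qquad N=\lceil100k_0^2(40S+1)\rceil.$$

By (2) and Markov's inequality, $k\le k_0$ and $\bar s\le40S$ hold together with probability at least $0.8$. Fix such activations and the coins. Prepend empty messages so that $k=k_0$.

Take a complete $N$-ary tree with its root at level $k_0+1$ and its leaves at level 0. Each node at level $j\ge1$ carries an independent uniform pointer to one of its children, and this pointer is part of $Z_j$. Let $z_{k_0+1},\dots,z_1$ be the pointers followed from the root.

Let $\rho_j$ be the expected total variation distance from uniform of the law of $z_j$ given $(\Pi_j,z_{>j})$. Then $\rho_{k_0+1}=0$.

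Conditioning on a transcript and an initial part of the path preserves the independence of $Z_0$ and $Z_1$. Hence, for $j\ge2$, revealing $M_{j-1}$ does not change the law of $z_j$, and $z_j$ remains independent of $Z_{j-1}$.

Let $\zeta_1,\dots,\zeta_N$ be the pointers at the children of the current level-$j$ node. They are independent and uniform given $z_{>j}$, so

$$\sum_{l=1}^NI(\zeta_l;\Pi_{j-1}\mid z_{>j})\le40S.$$

By the inequalities of Pinsker and Jensen, their average conditional distance from uniform is at most $\sqrt{40S/N}$. Since $z_{j-1}=\zeta_{z_j}$, we obtain

$$\rho_{j-1}\le\rho_j+\sqrt{40S/N}.$$

Thus $\rho_1\le0.1$, and agent $i_0$ guesses $z_1$ with probability at most $1/N+0.1$. Including the exceptional activations, it finds the final leaf with probability at most $0.31$.

It remains to encode this leaf in $x^\star$. Let $\Gamma=96nN$ and $\varrho_e=\Gamma^{1-2^e}$, so that $\varrho_{e+1}=\varrho_e^2/\Gamma$. Assign to each node at depth $e$ an open interval of radius $\varrho_e$. The root has center 0. A node with center $o$ has children with centers $o+2l\varrho_{e+1}$, $1\le l\le N$. The children's intervals are disjoint and lie in the middle half of the parent's interval.

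Choose a $C^2$ function $\chi$ that equals 1 on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and has $|\chi'|,|\chi''|\le24$. Quintic interpolation gives one. For each internal node, with depth $e$, center $o$ and pointer $l$, subtract

$$2nl\varrho_{e+1}\,\chi\big((x^{(1)}-o)/\varrho_e\big)$$

from its owner's partial derivative in the first coordinate $x^{(1)}$.

The first two derivatives of this term are at most $48nN/\Gamma=\frac12$ in magnitude. The regions where different terms are nonconstant are disjoint. Only the root term is nonzero at the origin, where it is at most 1.

At the center of the final leaf, the nonzero terms are exactly those of its ancestors. Their sum telescopes to $n$ times that center. The center is therefore the first coordinate of $x^\star$, the other coordinates are zero, and *Assumption* 2 holds.

Leaf centers are at least $2\varrho_{k_0+1}$ apart. If $a\ge2^{k_0+1}\log\Gamma$, the protocol would identify the leaf with probability at least $\frac23$, a contradiction. Finally, $k_0\le10S+1$ gives $\log\Gamma\le C\log(n(2+S))$, which proves (7). ∎

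***Proof of Theorem 2:*** *Achievability.* Take

$$K=2+\Big\lfloor\sqrt{d/\bar\Delta}\Big\rfloor,\qquad a_0=4K\sigma,\qquad a_s=2^sa_0.$$

Cycle $s$ uses packets of $da_s$ bits, and the warm-up uses packets of $da_0$ bits. By *Lemmas* 1 and 2, the duration $Y_s$ of cycle $s$ satisfies

$$\mathbb E[e^{pY_s/2}\mid\text{past}]\le e^A,\qquad A=C\big(\bar\Delta+\sqrt{d\bar\Delta}\big).$$

Put $\tau=\lceil2(A+3)/p\rceil$ and $w_t=a_{\lfloor t/\tau\rfloor}$. Send packets of cycle $s$ only after round $s\tau$. Every broadcast in round $t$ then has at most $dw_t$ bits.

Let cycle $s$ end in round $(s+1)\tau+F_s$, and let $F_{-1}$ be the duration of the warm-up. Then $F_s\le\max\{F_{s-1},0\}+Y_s-\tau$. The moments $\phi_s=\mathbb Ee^{pF_s/2}$ therefore obey

$$\phi_s\le e^{-3}(\phi_{s-1}+1),\qquad\phi_{-1}<\infty.$$

Hence $\Pr[F_s>0]\le\phi_s<\frac13$ for all large $s$. The timing does not depend on the instance.

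When $F_s\le0$, the error is at most $2^{-a_{s+1}}=2^{-w_t}$ for $(s+1)\tau\le t<(s+2)\tau$. The protocol thus runs at working precision $(w_t)$, with order $2^{1/\tau}$. Moreover, $\Pr[F_s>(4/p)\ln s]\le\phi_s/s^2$, and the Borel–Cantelli lemma gives the almost sure statement.

*Converse.* Consider any protocol at working precision $(w_t)$. For large $T$, (7) gives

$$w_T\le C\,2^{10\nu T/\Delta}\log\big(n(2+dTw_T)\big).$$

Hence $\log\omega\le10\nu/\Delta$. For any fixed constant $C_1$, this proves the claim when $d\le C_1\Delta$.

Now let $d>C_1\Delta$ with $C_1\ge1$. By (6),

$$w_T\le\frac{C\nu}{d\Delta}\sum_{t\le T}w_t\big(1+\nu(T-t)\big)+O(T).$$

Put $\gamma=C_1\nu/\sqrt{d\Delta}$. For a large enough absolute constant $C_1$,

$$\frac{C\nu}{d\Delta}\sum_{s\ge0}(1+\nu s)e^{-\gamma s}\le\frac{C\nu}{d\Delta}\Big(1+\frac1\gamma+\frac\nu{\gamma^2}\Big)\le\frac{3C}{C_1}\le\frac12.$$

It follows that $w_Te^{-\gamma T}\le\frac12\max_{t\le T}w_te^{-\gamma t}+o(1)$. Thus $w_Te^{-\gamma T}$ is bounded and $\omega\le e^\gamma$. This proves (8).

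In case (a), $p=\nu=1$ and $\bar\Delta=\Delta$. In case (b), $\nu\le7\delta p$, and $n\le(\delta+1)^\Delta$ gives $\bar\Delta\le\Delta(1+\log(\delta+1))$. Since $\log\omega^\star\le C$, we have $\omega^\star-1=\Theta(\log\omega^\star)$. ∎

***Proof of Corollary 1:*** For the upper bound, take $a_0=4\sigma$. In the cycle that starts at accuracy $a'$, use

$$K=\min\Big\{a'/\sigma,\ 2+\Big\lfloor d\sqrt{a'/(B\bar\Delta)}\Big\rfloor\Big\}.$$

By *Lemmas* 1 and 2 and Jensen's inequality, its expected duration is at most

$$\frac Cp\Big(\bar\Delta+d\sqrt{\frac{\bar\Delta a'}B}+\frac{da'}B+\frac{d^2\sigma}B\Big).$$

The warm-up takes $O\big(\kappa\sigma(\bar\Delta+d\sigma/B)/p\big)$ rounds in expectation. Sum over the $O(\log a)$ cycles. Since $a\ge(nd)^3$, we have $\sigma=O(\log a)$, $\sigma^2=O(a)$ and $d\sigma\log a=O(a)$. Also $\bar\Delta=O(\Delta)$ in cases (a) and (b). Markov's inequality gives the upper bound in (9).

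For the lower bound, suppose that $\nu T\le\Delta\log a/40$. Since $B\le2^{\sqrt a}$, (7) gives $a\le Ca^{3/4}$, which is false for large $a$. Thus $\nu T\ge\Delta\log a/40\ge\Delta$. Next, (5) gives $\nu T\ge c\,da/B$.

For $d=1$, these two bounds dominate the middle term of (9). For $d\ge2$, (6) gives

$$a\le C\Big[\frac{(\nu T)^2B}{d^2\Delta}+\frac{\nu T}\Delta\log a\Big].$$

Hence either $\nu T\ge c\,d\sqrt{\Delta a/B}$ or $\nu T\ge c\,\Delta a/\log a$. The second alternative implies the first for large $a$, because $d\le a^{1/3}$. Finally, $\nu=O(p)$ in cases (a) and (b). ∎
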